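\documentclass[12pt]{amsart}
\usepackage{mathtools,amssymb,enumerate}
\usepackage[a4paper,margin=2.6cm]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\renewcommand{\P}{\mathbf P}
\newcommand{\Q}{\mathbf Q}
\newcommand{\E}{\mathbf E}
\newcommand{\F}{\mathcal F}
\newcommand{\Ca}{\mathcal C}
\newcommand{\ve}{\varepsilon}
\newcommand{\av}[1]{\langle #1\rangle}
\DeclareMathOperator{\var}{\mathbf{Var}}
\DeclareMathOperator{\im}{Im}

\title{The Lifetime of a Chaotic Random Graph}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study the chaotic random graph of Sclosa, Mandjes and Bick. At each step, every pair among $n$ vertices becomes an edge with probability $4x(1-x)$, where $x$ is the edge density among the adjacent pairs. We ask how long this graph stays nearly regular when started from $\mathbb G(n,p)$. For Lebesgue-almost every $p$, the answer is of order $(n/\log n)^{1/3}$, in probability. Up to a small multiple of this time, all degrees agree to within $O(n^{2/3}\log^{1/3}n)$. By a large multiple of it, two degrees have differed by a constant times $n$. The graph is still quasi-random when this first happens.
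\end{abstract}

\maketitle

\section{Introduction}
\noindent
An occupancy process on the line graph $L(K_n)$ is a dynamic random graph whose edges react to their neighbors. Sclosa, Mandjes and Bick \cite[Example~3]{SMB} observed that the logistic rule produces a graph which, for large $n$ and fixed time, resembles an Erd\H{o}s--R\'enyi graph with a chaotically moving density. They also point out that the limits of large size and large time need not commute. We ask when this graph stops being nearly regular.

\begin{definition}
Let $g(x)=4x(1-x)$ and $p\in(0,1)$. The \emph{chaotic random graph} starts from $X(0)=\mathbb G(n,p)$. Given $X(t)$, each pair $e$ is independently an edge of $X(t+1)$ with probability $g(X_{N_e}(t))$. Here $X_{N_e}$ is the fraction of edges among the $2n-4$ pairs adjacent to $e$. We write $\Delta(t)$ for the maximum degree of $X(t)$ minus its minimum degree. We call $p$ \emph{admissible} if $\inf_{t\ge1}t^4g^t(p)>0$.
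\end{definition}

If $1-2p=\cos\theta_*$, then $g^t(p)=\sin^2(2^{t-1}\theta_*)$ \cite{UvN}. Hence almost every $p$ is admissible, by the Borel--Cantelli lemma.

The bounds of \cite{SMB} and the normal approximation of \cite{HMP} grow exponentially in $t$, so for this rule they stop at times of order $\log n$. The synchronization criterion of \cite{ST} is uniform in time, but it requires contraction and does not see individual vertices. Closest to our setting is \cite{ABV}, which found anomalous bursts numerically in coupled logistic maps near the synchronization threshold; see \cite{TK} for the effect of weak noise on coupled chaotic systems. We know of no earlier rigorous result on the present model beyond logarithmic times.

\subsection{Main results}
Throughout, $\tau=(n/\log n)^{1/3}$.

\begin{theorem}[Persistence of Regularity]\label{thm:1}
There is an absolute constant $C$ such that, for every admissible $p$ and every $0<\delta\le1$,
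\[
\limsup_{n\to\infty}\P\Big(\max_{t\le\delta\tau}\Delta(t)>9\sqrt\delta\,n/\tau\Big)\le C\delta^{3/2}.
\]
\end{theorem}

\begin{theorem}[Loss of Regularity]\label{thm:2}
There is an absolute constant $\ve_0>0$ such that, for every admissible $p$,
\[
\lim_{M\to\infty}\liminf_{n\to\infty}\P\Big(\max_{t\le M\tau}\Delta(t)\ge\ve_0n\Big)=1.
\]
\end{theorem}

Define the \emph{lifetime} $T=\min\{t:\Delta(t)\ge\ve_0n\}$. The two theorems show that $T/\tau$ and $\tau/T$ are both tight. Homomorphism densities $\mathbf t(F,\cdot)$ give no warning of the breakdown.

\begin{corollary}[Quasi-Randomness]\label{cor}
Let $p$ be admissible and let $d(t)$ be the edge density of $X(t)$. For every fixed graph $F$,
\[
\max_{t\le T}\big|\mathbf t(F,X(t))-d(t)^{|E(F)|}\big|\to0\quad\text{in probability.}
\]
\end{corollary}

\subsection{Outline of the method}
The random walk on $L(K_n)$ has second eigenvalue $\frac{n-4}{2n-4}\approx\frac12$, while $g$ has Lyapunov exponent $\log2$. Averaging and expansion therefore cancel, and the example of \cite{SMB} is exactly critical. In Section~\ref{sec:red} we show that normalized degrees follow a recursion $z\mapsto z+\gamma_tz^2+\text{noise}$. The coefficients $\gamma_t$ are common to all vertices and add up like Cauchy variables. The largest $|z|$ diffuses as $\sqrt{t\log n/n}$, and the quadratic term matters once $t|z|\approx1$, that is, at $t\approx\tau$.

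Theorems~\ref{thm:1} and~\ref{thm:2} are proven in Sections~\ref{sec:1} and~\ref{sec:2}, and Corollary~\ref{cor} in Section~\ref{sec:app}. We borrow the control of an unstable direction by a change of measure from asymptotic coupling \cite{Hairer}. We also use Bernstein's method of large and small blocks, and the preservation of Cauchy laws by inner functions, which goes back to Boole \cite{Letac}.

\section{Reduction to a Quadratic Recursion}\label{sec:red}
\noindent
Fix an admissible $p$ and $C_0\ge2$, and consider only times $t\le2C_0\tau$. Put
\begin{gather*}
\lambda=\log n,\qquad \Lambda_i=\lceil e^{(\log\lambda)^i}\rceil,\qquad \Lambda=e^{\lambda^{1/10}},\qquad r=\lambda^{-2/5}/\tau,\\
k=\lceil3\log_2n\rceil,\qquad K=\Lambda_3,\qquad I_j=[jK,(j+1)K),\qquad \varsigma=\tbinom n2^{-1/2}.
\end{gather*}
Each of $\lambda,\Lambda_2,\dots,\Lambda_{21},\Lambda,n$ eventually exceeds every fixed power of its predecessor. The $I_j$ are called \emph{blocks}.

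The constants $c,C$ and those in $O(\cdot)$ are absolute, and $\ve>0$ is a small absolute constant. Terms $o(1)$ are uniform in time and vertex, and \emph{whp} means with probability $1-o(1)$. We write $\av\cdot$ for the average over vertices and $\E^t$ for expectation given the history $\F_t$. Undefined expressions are set to zero. In martingale estimates, a predictable coefficient is replaced by zero when it violates the bound stated for it.

\subsection{Coordinates}
Let $S_{ij}=1-2X_{ij}$, and let $u_i$ be the average of $S_{ij}$ over $j\ne i$. Put $m=\av u$, $y=u-m$ and $\sigma^2=\av{y^2}$. Then
\[
\E^tS_{ij}(t+1)=2(m+\alpha_{ij})^2-1,\qquad \alpha_{ij}=\frac{(n-1)(y_i+y_j)}{2(n-2)}-\frac{S_{ij}-m}{n-2}.
\]
Since $S_{ij}-m$ has average $y_i$ over $j\neq i$, this gives
\begin{equation}\label{eq:mean}
\begin{split}
\E^tm(t+1)&=2m^2-1+\sigma^2+O\big(\sigma^2/n+(1-m^2)/n^2\big),\\
\E^ty_i(t+1)&=2my_i+\tfrac12(y_i^2-\sigma^2)+O\big((|y_i|+\sigma)/n+(1-m^2)/n^2\big).
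\end{split}
\end{equation}
Write $m(t)=\cos\theta_t$, with $\theta_{t+1}$ in the same interval $[l\pi,(l+1)\pi]$ as $2\theta_t$. Put $w=y/\sin\theta_t$ and $R_t=\av{w^2}$.

Fix a smooth $\chi\ge0$, equal to $w^2$ on $[-\ve,\ve]$, with $\chi\le C\min(w^2,\ve^2)$, $|\chi'|\le C\min(|w|,\ve)$ and $|\chi''|\le C$. While all $|w_i|\le\ve$, the main terms of \eqref{eq:mean} send $\theta$ to $2\theta+\omega$ and $w_i$ to $F_{\theta,R}(w_i)$, where
\begin{gather*}
\kappa(\theta,R)=\big[(1+\tfrac R2\tan^2\theta)(1-\tfrac R2)\big]^{-1/2},\qquad \omega(\theta,R)=-\tfrac12\tan\theta\int_0^R\kappa(\theta,s)\,ds,\\
F_{\theta,R}(w)=\kappa(\theta,R)\big(w+\tfrac14\tan\theta\,(\chi(w)-R)\big).
\end{gather*}
Indeed, $\cos(2\theta+\omega)=\cos2\theta+R\sin^2\theta$ and $\kappa=\sin2\theta/\sin(2\theta+\omega)$. If $1/|\cos\theta|\le3\beta$, $R\le60\rho^2$, $\rho=o(1)$ and $\nu=\beta\rho\le C$, then
\begin{equation}\label{eq:der}
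\begin{gathered}
|\omega|\le C\nu\rho,\qquad|\partial_\theta\omega|+|\kappa-1|\le C\nu^2,\qquad|\partial_R\omega|\le C\beta,\\
|\partial_\theta\kappa|\le C\beta\nu^2,\qquad|\partial_R\kappa|\le C\beta^2 .
\end{gathered}
\end{equation}

We measure degrees from a noise-free orbit. Let $F_t=F_{\theta_t,R_t}$, $b_t=\frac14\tan\theta_t$, $x_0=0$, $A_0=1$, and
\[
x_{t+1}=F_t(x_t),\quad A_{t+1}=A_tF_t'(x_t),\quad z_i(t)=\frac{w_i(t)-x_t}{A_t},\quad\gamma_t=\frac{A_tb_t}{1+2b_tx_t}.
\]
Since $\av w=0$, we have $\max|w_i|\le2|A_t|\max|z_i|$. On $[-\ve,\ve]$, the map $F_t$ becomes $z\mapsto z+\gamma_tz^2$. We therefore consider the recursion
\begin{equation}\label{eq:rec}
z(t+1)=z(t)+\gamma_tz(t)^2+\eta(t).
\end{equation}
A solution is a \emph{path driven by the sequence $Z$ with defect $d$} if
\[
\eta(t)=\frac{Z(t+1)}{A_{t+1}\sqrt n}+e(t),\qquad|z(0)|+\sum_t|e(t)|\le d.
\]

Next we define the stopping times. Let $L_j=\max_i|z_i(jK)|$, and call block $j$ \emph{high} if $L_j>\Lambda_2/\tau$. Let $J$ be the first $j$ for which
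\begin{equation}\label{eq:J}
L_j>1/\Lambda_4,\qquad\text{or}\qquad jK\ge C_0\tau,\qquad\text{or}\quad\sum_{i<j\text{ high}}KL_i>\lambda^3.
\end{equation}
Let $T_1$ be the first time with $\max|w_i|>\ve$. Put $T_0=\min(T_1,JK+\Lambda_5)$ if $L_J>1/\Lambda_4$, and $T_0=\min(T_1,JK)$ otherwise.

Let $\ell_j=\max(L_j,\Lambda_2/\tau)$ for $j<J$, let $\ell_j=1$ for $J\le j\le J+\Lambda_5$, and let $\ell_j=0$ afterwards. The typical $|w_i|$ will be bounded by a multiple of
\[
\rho_t=\max\Big\{r,\ \max_{j\ge0}2^{-\operatorname{dist}(t,I_{j+2})}\ell_j/\Lambda\Big\}.
\]
Put $\bar\rho_j=\max_{t\in I_j}\rho_t$. For $t\in I_j$, the number $\rho_t$ is $\F_{(j-1)K}$-measurable. Moreover $r\le\rho_t\le1/\Lambda$, $\frac12\le\rho_{t+1}/\rho_t\le2$, and
\begin{equation}\label{eq:rho}
\sum_jK\bar\rho_j\le3C_0\lambda^{-2/5},\qquad\sum_{j:\,\bar\rho_j>r}K\bar\rho_j\le\Lambda^{-1/2}.
\end{equation}

\begin{definition}
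The state at time $t$ is \emph{tame} if $|w_i|\le\min(\ve,\Lambda^2\rho_t)$ for all $i$, and $|w_i|\le5\rho_t$ for all but $ne^{-\lambda^{1/6}}$ vertices. A time $t$ is \emph{good} if at every time $s<t$ the state is tame and $|x_s|\le3\rho_s$.
\end{definition}

In a tame state, put $\mu_i=1$ if $|w_i|\le5\rho_t$ and $\mu_i=\Lambda$ otherwise. Then $\av{\mu^C}=1+o(1)$ for every fixed $C$.

\subsection{One step}
We use Bobkov's bound \cite{Bobkov} on Wasserstein distances. If $Y_i$ are independent and centered with total variance $1$, and $q\ge1$, then
\[
W_q\Big(\sum Y_i,N(0,1)\Big)\le c_q\Big(\sum\E|Y_i|^{q+2}\Big)^{1/q}.
\]
Consequently, under the monotone coupling, a sum of independent centered variables bounded by $2$ is within $n^{1/100}$ of a normal variable of the same variance, with probability at least $1-n^{-10}$.

Put $\theta^+=2\theta_t+\omega(\theta_t,R_t)$ and $\xi_i=(u_i(t+1)-\E^tu_i(t+1))/\sin\theta^+$. Given $\F_t$, couple a standard normal $G_{t+1}$ monotonically with $-\av\xi$. Likewise, couple a standard normal $Z_i(t+1)$ with the part of $\xi_i$ coming from pairs $\{i,j\}$ with $j>\sqrt n$. Atoms are split using independent extra randomness, which is included in $\F_{t+1}$. The variables $Z_i(t)$ with $i\le\sqrt n$ and $t\ge1$ are then i.i.d.

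\begin{lemma}\label{lem:step}
Consider the times at which the state is tame and $|\sin2\theta_t|\ge\rho=\rho_t$. At these times, $\E^t\xi_i^4\le C\mu_i^C/n^2$ and $n\E^t\av{\xi^2}=1+O(\rho^2)$. Whp, at all of them,
\begin{align*}
\theta_{t+1}&=\theta^++\varsigma G_{t+1}+O(\rho/n),\\
w_i(t+1)&=F_t(w_i(t))+\xi_i+O\big(\mu_i^C(1+|G_{t+1}|)/n\big),\\
\xi_i&=Z_i(t+1)/\sqrt n+O\big(n^{-5/12+o(1)}\rho/|\sin2\theta_t|\big).
\end{align*}
\end{lemma}

\begin{proof}
Let $s=|\sin\theta^+|\asymp|\sin2\theta_t|$. Tameness gives $|\alpha_{ij}|\le C\rho(\mu_i\mu_j)^2|\sin\theta_t|$, so
\[
\E^tS_{ij}(t+1)=\cos\theta^++O\big(\rho s(\mu_i\mu_j)^4\big).
\]
By \eqref{eq:mean}, the error averages to $O(\rho^2/n)$ over all pairs. Since $\var S=1-(\E S)^2$, we obtain the formula for $\E^t\av{\xi^2}$, as well as
\[
n\var^t\xi_i=1+O(\mu_i^C\rho/s),\qquad\var^t\av\xi=\varsigma^2(1+O(\rho^2)).
\]
The fourth moment bound follows because the summands of $\xi_i$ are $O(1/(ns))=o(n^{-1/2})$.

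Whp all the normal variables are at most $\lambda$ in modulus, and all coupling errors obey the bound above. Note that $s\ge c\rho\ge n^{-1/3-o(1)}$. Expanding $\arccos$ gives the first formula. Thus $\sin\theta^+/\sin\theta_{t+1}=1+O((1+|G_{t+1}|)/(n\rho))$, and \eqref{eq:mean} gives the second.

For the third, the pairs with $j\le\sqrt n$ contribute $O(\lambda n^{-3/4}/s)$ by Hoeffding's inequality. The coupling error and the change of variance caused by omitting these pairs are no larger. Replacing $\var^t\xi_i$ by $1/n$ costs $n^{-1/2+o(1)}\rho/s$.
\end{proof}

\subsection{The density follows the doubling map}
The feedback $\omega$ is much larger than the noise $\varsigma G$, but it can be predicted. The \emph{forecast} made at time $t$ starts from $\hat\theta_0=\theta_t$ and $\hat w_0=w(t)$, and follows
\[
\hat R_s=\av{\chi(\hat w_s)}+s/n,\qquad\hat\theta_{s+1}=2\hat\theta_s+\hat\omega_s,\qquad\hat w_{s+1}=\hat F_s(\hat w_s).
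\]
Here $\hat\omega_s$ and $\hat F_s$ are $\omega$ and $F$ at $(\hat\theta_s,\hat R_s)$. Put $k_t=\lfloor\log_2(n\rho_t)\rfloor$ and $\Phi_t=2^{-k_t}\hat\theta_{k_t}$. Define
\[
\psi_0=\Phi_0,\qquad\psi_{t+1}=2\psi_t+\varsigma(G_{t+1}+h_t),\qquad h_t=2(\Phi_t-\psi_t)/\varsigma,
\]
except that $h$ is switched off forever as soon as $\sum h_t^2$ would exceed $\lambda^{-1/10}$.

Let $\Q$ have density $\prod_t\exp(-h_tG_{t+1}-h_t^2/2)$ with respect to $\P$. By Pinsker's inequality, $\P$ and $\Q$ are $o(1)$ apart in total variation. We may therefore estimate each event under either measure. We use $\Q$ for $\psi$, and $\P$ for $\xi$ and $Z_i$.

Under $\Q$, each increment $G_{t+1}+h_t$ is standard normal and independent of $\F_t$. Hence, given $\F_{t-k}$ and all increments after time $t-\log_2n$, the angle $\psi_t$ is uniform modulo $2\pi$. This holds up to a factor $1+O(e^{-n})$ in the density, which affects no estimate and will be ignored.

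Put $\beta_{t,s}=1/|\cos2^s\psi_t|$ and $\beta_t=\beta_{t,0}$. Let $\beta,\beta'$ be two of the $\beta_{t,s}$ with the same $t$, or two variables $\beta_t,\beta_{t'}$ with $t<t'$. Given $\F_{t-k}$, for $1\le x,y\le\sqrt n$,
\begin{equation}\label{eq:pair}
\Q(\beta>x)\le C/x,\qquad\Q(\beta>x,\ \beta'>y)\le C/(xy).
\end{equation}
Indeed, if $\psi$ is the earlier angle, the later one is $2^l\psi+\alpha$ with $\alpha$ independent of $\psi$. Outside probability $n^{-10}$ we have $|\alpha|\le2^l\lambda/n$. The set $\{\beta>x\}$ consists of arcs of length $\asymp1/x$ around $\frac\pi2+\pi\mathbb Z$. If $2^l\ge cx$, their images have length at least $c$, which gives the bound. Otherwise the images are close to $\pi\mathbb Z$, where $\beta'\le2$. The same argument gives $\min(\beta_{t,j},\beta_{t,s})\le C2^{s-j}$ for $j<s$.

Whp all $\beta_{t,s}$ with $s\le k_t+2$ are at most $\sqrt n$, and we truncate them there. Then
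\begin{equation}\label{eq:mom}
\E\beta\le C\lambda,\qquad\E\beta\beta'\le C\lambda^2,\qquad\E\min(1,a^2\beta^2)\le Ca.
\end{equation}
The one-variable bounds also hold for $1/|\sin2\psi_t|$.

The times $t<2k$ are handled by admissibility, which keeps $2^l\theta_*$ at distance at least of order $\lambda^{-2}$ from $\frac\pi2\mathbb Z$ for $l\le3k$. Whp $|\theta_0-\theta_*|\le\lambda/n$ and $\max|w_i(0)|\le\lambda/\sqrt n$. By induction on $s$, the first forecast has $|\hat w_s|\le2\lambda/\sqrt n$ and $|\hat\omega_s|\le\lambda^5/n$. Thus $\psi_0=\theta_*+O(\lambda^5/n)$. If $2^{t+s}\le n\lambda^{-8}$, then whp $2^s\psi_t=2^{t+s}\theta_*+O(\lambda^{-3})$. Otherwise $2^s\psi_t$ is conditionally normal with standard deviation at least $c\lambda^{-8}$. So whp all the above variables are at most $\lambda^{12}$ for $t<2k$, and these times are negligible in every sum below.

For $0\le s\le k_t+2$ put $\nu_{t,s}=\rho_t\beta_{t,s}$, and let
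\[
H_t=\sum_s\nu_{t,s}^2+\sum_s2^{s-k_t}\nu_{t,s}+\sum_{j<s}2^{-s/2}\beta_{t,j}\nu_{t,s}.
\]

\begin{lemma}\label{lem:typ}
Whp the following hold.
\begin{enumerate}[(a)]
\item $\sum_tH_t^2\le\lambda^{-1/5}$.
\item For each $t$, the $\beta_{t,s}$ other than the largest have sum at most $\rho_t^{-2/3}$, and $\sum_s\nu_{t,s}=o(1)$.
\item $\max_t\rho_t/|\sin2\psi_t|=o(1)$ and $\sum_t\rho_t/|\sin2\psi_t|\le\lambda^2$.
\item If $\rho_t>\Lambda^{-40}$, then any $l$ consecutive factors $1+\sqrt\ve\beta_{t,s}$ have product at most $\Lambda^{90}2^{l/10}$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Decomposing the smaller factor dyadically in \eqref{eq:pair} gives $\Q(\beta_{t,j}\beta_{t,s}>x)\le Cs/x$. Let $H_t'$ denote the last two sums in $H_t$. By Minkowski's inequality and the geometric weights, $\min(1,H_t')^2$ has conditional mean at most $C\rho_t$. So \eqref{eq:rho} gives $\sum H_t'^2\le\lambda^{-1/4}$ whp.

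In the first sum, the times with $\rho_t>r$ are negligible by \eqref{eq:rho} and \eqref{eq:mom}. For the others, put $\beta_u^*=\max_{s\le k_0+2}\beta_{u-s,s}$. The angles $2^s\psi_{u-s}$ lie within a random distance of $\psi_u$ that has mean $O(r)$ and is independent of $\psi_u$. Hence $\Q(r\beta_u^*>x)\le Cr/x$ for $x\le1$. Thus whp $\max r\beta_u^*\le\lambda^{-1/3}$, and then $\sum(r\beta_u^*)^2\le\lambda^{-2/3}$ by Markov's inequality. Each $u$ equals $t+s$ for $O(\lambda)$ values of $t$. Therefore $\sum_t(\sum_s\nu_{t,s}^2)^2\le C\lambda^{1-4/3}$.

(b) Two of the $\beta_{t,s}$ exceed $\rho_t^{-0.6}$ with conditional probability at most $C\lambda^2\rho_t^{1.2}$, which sums to $o(1)$. The largest $\nu_{t,s}$ is $o(1)$ by (a).

(c) This follows from \eqref{eq:rho}--\eqref{eq:mom}.

(d) Let $\mathcal Lf(2\phi)=\frac12(f(\phi)+f(\phi+\frac\pi2))$ be the transfer operator of doubling modulo $\pi$. It maps both $|\sin|^{-1/2}$ and $|\cos|^{-1/2}$ to functions bounded by $2^{-1/2}|\sin|^{-1/2}+1$. Let $q=1+\ve^{1/4}|\cos|^{-1/2}$ and $f=1+\ve^{1/8}|\sin|^{-1/2}$. For small $\ve$ it follows that $\mathcal L(qf)\le(1+2\ve^{1/8})f$. So the square root of a product of $l$ factors has mean at most $C2^{l/20}$, and the claimed bound fails with probability at most $C\Lambda^{-45}$. There are $O(\Lambda^{40}\lambda^2)$ products to consider.
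\end{proof}

\begin{lemma}\label{lem:shadow}
Whp, $|\theta_t-\psi_t|\le\rho_t\le|\sin2\theta_t|$ whenever all states before time $t$ are tame.
\end{lemma}

\begin{proof}
We work on the events of Lemmas~\ref{lem:step} and~\ref{lem:typ}. We show by induction that $h$ is not switched off at time $t$, and that the forecast at time $t$ has $|\hat\omega_s|\le\lambda^{-1/50}\rho_t$ for $s<k_t$. These two facts give
\begin{equation}\label{eq:sh}
|\hat\theta_s-2^s\psi_t|\le\max_{j<k_t}|\hat\omega_j|+2^{k_t}\varsigma|h_t|=o(\rho_t)\qquad(s\le k_t).
\end{equation}
The case $s=0$ and Lemma~\ref{lem:typ}(c) then prove the lemma.

The case $t=0$ was seen above. Assume the claim at a time $t$ with a tame state, and drop $t$ from $\rho_t,\beta_{t,s},\nu_{t,s}$. Denote the forecast made at time $t+1$ by tildes, indexed from $s=1$.

\emph{Step 1: a priori bounds.}
Take any maps $F_{\theta,R}$, one for each $s$, with $1/|\cos\theta|\le3\beta_s$ and $R\le60\rho^2$. We claim that orbits starting from $|w|\le6\rho\mu_i^5$ stay in an interval $|w|\le7\rho\mu_i^C$. We also claim that on this interval, the Lipschitz constants of $l$ consecutive maps have product at most $2\mu_i^C2^{l/10}$.

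If $\mu_i=1$, this follows from $\sum\nu_s=o(1)$. Suppose $\mu_i=\Lambda$ and $\rho\le\Lambda^{-40}$, and use the interval $|w|\le7\rho\Lambda^{11}$. The step with the largest $\beta_s$ multiplies the initial size bound by at most $\Lambda^5$, and has Lipschitz constant at most $\Lambda^{11}$. By Lemma~\ref{lem:typ}(b), the other steps together contribute a factor $1+O(\Lambda^{11}\rho^{1/3})=1+o(1)$. Finally, suppose $\rho>\Lambda^{-40}$. Then the boundedness of $\chi$ gives $|w|\le C/\rho\le\rho\Lambda^{81}$, and Lemma~\ref{lem:typ}(d) applies because $|\chi'|\le C\ve$.

These bounds reproduce $R\le60\rho^2$. By \eqref{eq:der} and \eqref{eq:sh}, they apply to the old forecast, and \eqref{eq:sh} extends to $s\le k_t+2$. They apply to the new forecast as long as $\beta_s|\tilde\theta_s-\hat\theta_s|\le\frac12$.

\emph{Step 2: the direct effect of the noise.}
Let $\varphi_s=\chi\circ\hat F_{s-1}\circ\dots\circ\hat F_1$. Between $\hat w_{1,i}$ and $\hat w_{1,i}+\xi_i$, the chain rule and Step 1 give
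\[
|\varphi_s'|\le C\mu_i^C\rho2^{s/10},\qquad|\varphi_s''-2|\le C\mu_i^C\rho2^{s/5}\sum_{0\le j<s}\beta_j.
\]
Define
\[
N_t=1+|G_{t+1}|+n\av{\mu^C\xi^2}+\frac{|n\av{\xi^2}-1|}\rho+\frac n\rho\sum_{s\ge1}2^{-s/2}|\av{\varphi_s'(\hat w_1)\xi}|.
\]
Each edge variable affects only two of the $\xi_i$. By the Hoeffding decomposition, $\var^t\sum f_i(\xi_i)\le2\sum\var^tf_i(\xi_i)$ for any functions $f_i$. With Lemma~\ref{lem:step} and $1/n\le\rho^2$, this gives $\E^tN_t^2\le C$.

Since $H_t$ is $\F_t$-measurable, Lemma~\ref{lem:typ}(a) and Markov's inequality show that whp
\begin{equation}\label{eq:HN}
\sum_tH_t^2N_t^2\le\lambda^{-1/8}.
\end{equation}
The sum runs over all times at which the $\F_t$-measurable assumptions used so far hold. By Taylor's formula,
\begin{equation}\label{eq:tay}
\Big|\av{\varphi_s(\hat w_1+\xi)}+\frac{s-1}n-\hat R_s\Big|\le C\frac{N_t\rho}n2^{s/2}\sum_{0\le j<s}\beta_j.
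\end{equation}

\emph{Step 3: the feedback.}
Put
\[
f_s=\nu_s^2|\tilde\theta_s-\hat\theta_s|+\beta_s|\tilde R_s-\hat R_s|,\qquad U_s=\sum_{1\le j\le s}2^{-j}f_j.
\]
By \eqref{eq:der}, $|\tilde\omega_s-\hat\omega_s|\le Cf_s$, and $|\tilde F_s-\hat F_s|\le C\mu_i^Cf_s$ on the interval of Step 1. By Lemma~\ref{lem:step}, $\tilde w_1=\hat w_1+\xi+O(\mu^CN_t/n)$. Comparing $\tilde w_s$ with the orbit of $\hat w_1+\xi$ under the old maps, and using \eqref{eq:tay}, we get
\begin{align*}
|\tilde\theta_s-\hat\theta_s|&\le C2^s(N_t/n+U_{s-1}),\\
|\tilde R_s-\hat R_s|&\le C\frac{N_t\rho}n2^{s/2}\sum_{0\le j<s}\beta_j+C\rho\sum_{1\le j<s}2^{(s-j)/10}f_j.
\end{align*}
Summing gives $U_s\le CH_tN_t/n+o(1)U_s$, so $U_s\le CH_tN_t/n$. It follows that
\[
\beta_{s+1}|\tilde\theta_{s+1}-\hat\theta_{s+1}|\le CN_t2^{s-k_t}\nu_{s+1}\le CH_tN_t=o(1).
\]
Hence the estimates continue up to $s=k_t+2$.

\emph{Step 4: conclusion.}
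We have $|\tilde\omega_s|\le C\rho\nu_s\le C\rho\lambda^{-1/20}$. Also $\psi_{t+1}=2\Phi_t+\varsigma G_{t+1}$ and $|k_{t+1}-k_t|\le1$. By Lemma~\ref{lem:step},
\[
|\Phi_{t+1}-\psi_{t+1}|\le C\big(\rho/n+U_{k_t}+2^{-k_t}\rho(\nu_{k_t}+\nu_{k_t+1})\big)\le CH_tN_t/n.
\]
By \eqref{eq:HN}, $h$ is not switched off at time $t+1$.
\end{proof}

\subsection{Blocks}
For $\im\zeta>0$, let $P_\zeta$ be the Cauchy law with center $\operatorname{Re}\zeta$ and scale $\im\zeta$. Call a meromorphic function \emph{inner} if it is real on $\mathbb R$ and has nonnegative imaginary part in the upper half-plane. We use the following classical fact \cite{Letac}:
\begin{equation}\label{eq:boole}
\text{if $f$ is inner and $\Theta\sim P_\zeta$, then $f(\Theta)\sim P_{f(\zeta)}$.}
\end{equation}
It is Poisson's formula for the bounded analytic functions $e^{isf}$, $s>0$. For periodic $f$ and uniform $\Theta$, it holds with $\zeta=i\infty$.

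Let $I_j^0$ consist of the first $k$ times of $I_j$, and put
\begin{gather*}
\Ca_j=\frac14\sum_{I_j\setminus I_j^0}\tan\psi_t,\qquad\Gamma_j=\sum_{I_j}\gamma_t,\\
B_j=\sum_{I_j}\beta_t,\qquad B_j^0=\sum_{I_j^0}\beta_t,\qquad\Pi_j=\sum_{s\ne t\in I_j}\beta_s\beta_t.
\end{gather*}
Given the later increments, $\Ca_j$ is an inner function of the uniform angle $\psi_{jK+k}$. So under $\Q$, given $\F_{jK}$, it is centered Cauchy with scale $(K-k)/4$. Define
\[
V(t_0,t_1)=\max_{t\le t_1}\Big|\sum_{t_0\le s<t}\gamma_s\Big|+\Big(\sum_{t_0\le s<t_1}\gamma_s^2\Big)^{1/2}.
\]

\begin{lemma}\label{lem:sums}
Whp $\sum\bar\rho_j^2B_j^2\le\lambda^{-1/2}$, and up to any good time we have
\begin{equation}\label{eq:Gam}
A_t=1+o(1),\qquad|\gamma_t|\le\beta_t,\qquad\Gamma_j=A_{jK}\Ca_j+O(\bar\rho_jB_j^2+B_j^0).
\end{equation}
Fix $\delta>0$, and let $t_0$ be a multiple of $K$. The probability that $V(t_0,t)>M\delta\tau$ for some good $t\le t_0+\delta\tau$ is at most $C/M+o(1)$.
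\end{lemma}

\begin{proof}
By \eqref{eq:rho} and \eqref{eq:mom}, whp
\[
\sum\bar\rho_j^2\Pi_j\le1/K,\quad\sum\bar\rho_jB_j^0=o(1),\quad\sum B_j^0=o(\tau),\quad\sum\Pi_j=o(\tau^2).
\]
Since $B_j^2=\sum_{I_j}\beta_t^2+\Pi_j$, the last bound in \eqref{eq:mom} gives the first claim. It also shows that over a period of length $\delta\tau$, we have $\sum B_j^2\le(M\delta\tau)^2$ outside probability $C/M+o(1)$.

Before a good time, Lemma~\ref{lem:shadow} and \eqref{eq:der} give
\begin{gather*}
b_t=\tfrac14\tan\psi_t+O(\rho_t\beta_t^2),\qquad|x_{t+1}-x_t|\le C\beta_t\rho_t^2,\\
\log(A_{t+1}/A_t)=2b_tx_t+O(\rho_t^2\beta_t^2).
\end{gather*}
So over a block, $\log A$ changes by $2x_{jK}\Ca_j+O(\bar\rho_j^2B_j^2+\bar\rho_jB_j^0)$. Over part of a block, it changes by $O(\bar\rho_jB_j)$. For predictable $a_j$ with $\sum K|a_j|\le a$, truncation at $x$ and Doob's inequality give
\[
\Q\Big(\max_l\Big|\sum_{j<l}a_j\Ca_j\Big|>x\Big)\le Ca/x.
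\]
Taking $a_j=x_{jK}$ gives $A_t=1+o(1)$, and \eqref{eq:Gam} follows. Taking $a_j=A_{jK}$ gives the bound on $V$, because $\sum\bar\rho_jB_j^2=o(1)(\sum B_j^2)^{1/2}$ by the Cauchy--Schwarz inequality.
\end{proof}

The next lemma says that a whole block acts as a single quadratic map. In it, \emph{solution} means a solution of \eqref{eq:rec} with $|\eta(t)|\le n^{-0.39}$. We will apply it to the vertices, for which $\ell_j$ has its earlier meaning, and to one auxiliary family.

\begin{lemma}\label{lem:block}
For an adapted family of solutions, let $\ell_j=\max(\Lambda_2/\tau,\sup|z(jK)|)$. Start at a deterministic block where $\ell_j=\Lambda_2/\tau$, and continue while $\ell_j\le1/\Lambda_4$ and $\sum K\ell_j\le\Lambda_2^2$. Whp the following holds up to any good time, with adapted $e_j\ge0$ satisfying $\sum e_j\le K^{-1/2}$.

Any solutions $z,\tilde z$ of modulus at most $2\ell_j$ at time $jK$ stay below $\Lambda_2^4\ell_j$ until time $(j+1)K$. Moreover,
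\begin{align*}
z((j+1)K)&=z(jK)+\Gamma_jz(jK)^2+\sum_{I_j}\eta(t)+O(\ell_je_j),\\
\prod_{I_j}\big(1+\gamma_t(z(t)+\tilde z(t))\big)&=1+\Gamma_j(z(jK)+\tilde z(jK))+O(e_j),\\
\Gamma_j&=A_{jK}\Ca_j+O(\bar\rho_j\Ca_j^2+e_j/\ell_j).
\end{align*}
Partial products are at most $\Lambda_2^C$, and $\sum\ell_j|\Gamma_j|\le2\Lambda_2^3$.
\end{lemma}

\begin{proof}
Put $\ell_{j-1}=\Lambda_2/\tau$ for the first block. By \eqref{eq:mom}, whp
\begin{equation}\label{eq:corr}
\sum\ell_j(B_j-B_j^0)\le\Lambda_2^3,\qquad\sum\ell_{j-1}B_j^0\le\Lambda_2^3/K,\qquad\sum B_j\le\tau\lambda^2.
\end{equation}
The middle sum may include one further block. Likewise, the pairs in $I_j\setminus I_j^0$ contribute at most $1/K$ to $\sum\ell_j^2\Pi_j$.

Assume inductively that $\ell_j\le\Lambda_2^4\ell_{j-1}$ so far. Then $\sum\ell_jB_j\le2\Lambda_2^3$ and $\sum(\ell_jB_j^0+\ell_j^2\Pi_j)\le\Lambda_2^C/K$. The step with the largest $\beta_t$ multiplies the size bound by $O(\Lambda_2^3)$. The other $\beta_t$ have sum at most $\Pi_j^{1/2}$, so together they contribute a factor $1+o(1)$. This proves the bounds on solutions and partial products, and continues the induction.

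Substituting \eqref{eq:rec} into itself, and expanding the product, gives the first two formulas with
\[
e_j=\Lambda_2^C\big((\ell_j^2+\bar\rho_j^2)\Pi_j+\ell_jB_j^0+Kn^{-0.39}B_j\big).
\]
The third follows from \eqref{eq:Gam} and $B_j^2\le C(\Ca_j^2+\Pi_j+(B_j^0)^2)$.
\end{proof}

\section{Proof of Theorem~\ref{thm:1}}\label{sec:1}
\noindent
We begin with a deterministic lemma, which removes the quadratic term from \eqref{eq:rec} for all small solutions at once.

\begin{lemma}\label{lem:mob}
Let $z$ solve \eqref{eq:rec} with $|z(t)|,|\eta(t)|\le a$ for $t_0\le t<t_1$. Suppose $aV\le c$, where $V=V(t_0,t_1)$. Then
\[
z(t_1)=z(t_0)+\sum q_t\eta(t)+O\Big(Va^2+V\sum\eta(t)^2\Big),
\]
where $q_t=1+O(aV)$ depends only on $z(t)$ and $\gamma_{t_0},\dots,\gamma_t$.
\end{lemma}

\begin{proof}
Let $M_t(z)=z/(1+z\sum_{t_0\le s<t}\gamma_s)$, so that $M_t(z)=z+O(Va^2)$. We have $M_{t+1}(z/(1-\gamma_tz))=M_t(z)$, and hence $M_{t+1}(z+\gamma_tz^2)=M_t(z)+O(\gamma_t^2a^3)$. Expand $M_{t+1}$ to second order in $\eta(t)$, and sum over $t$.
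\end{proof}

Apply this to an adapted path with defect $n^{-0.4}$, driven by normal variables such as $Z_i$, and let $a\ge r$. Outside probability $n^{-10}$, we have $\sum\eta^2\le CC_0\tau/n=o(r^2)$. So at good times with $aV\le c$, the path can leave $[-a,a]$ only if a martingale with conditionally normal increments of variance at most $4/n$ reaches $\pm a/2$. This happens before time $t$ with probability at most
\begin{equation}\label{eq:exit}
2\exp\big(-a^2n/(32t)\big).
\end{equation}

\begin{proposition}\label{prop}
Whp, $T_0$ is good and $T_0\ge JK$. Up to time $T_0$, each $z_i$ is a path driven by $Z_i$, and the errors satisfy $\max_i|z_i(0)|+\sum_t\max_i|e_i(t)|\le n^{-0.41}$.
\end{proposition}

\begin{proof}
We work on the events above and use induction. Suppose $t\le T_0$ is good. Lemmas~\ref{lem:step}--\ref{lem:sums} give the claim about paths up to time $t$, together with $V(0,t)\le\lambda^{1/10}\tau=o(1/r)$. Apply \eqref{eq:exit} with $a=r$ over the whole time range, and then Markov's inequality. On a single event of high probability, $|z_i(t)|\le r$ for all but $ne^{-\lambda^{1/6}}$ vertices.

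If $t\le JK$, Lemma~\ref{lem:block} gives $\max|w_i|=o(1)$, so $t<T_1$. It also shows that the maximum grows by a factor at most $\Lambda_2^4$ per block, so $\max|w_i|\le\Lambda^2\rho_t$. If $JK<t<T_0$ and $t\in I_j$, then $L_J>1/\Lambda_4$, and the same growth bound gives $\ell_{j-2}\ge1/\Lambda_5$. Hence $\max|w_i|\le\ve\le\Lambda^2\rho_t$.

In either case, $\av w=0$ gives $|x_t|\le2\rho_t$. Therefore $|w_i|\le5\rho_t$ whenever $|z_i|\le r$, and $t+1$ is good.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:1}]
Let $a=8\sqrt\delta/\tau$. By Lemma~\ref{lem:sums}, $aV\le c$ up to time $\min(T_0,\delta\tau)$, outside probability $C\delta^{3/2}+o(1)$. For $t=\delta\tau$, the bound \eqref{eq:exit} equals $2n^{-2}$. By a union bound, all $|z_i|$ stay below $a$ up to that time, and this forces $T_0>\delta\tau$. Finally, $\deg i=(n-1)(1-u_i)/2$, so $\Delta(t)\le nA_ta\le9\sqrt\delta\,n/\tau$.
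\end{proof}

\section{Proof of Theorem~\ref{thm:2}}\label{sec:2}
\noindent
The proof has three parts. First, $L_j$ repeatedly climbs to $n^{c_0}/\tau$, for some $c_0>0$. Second, $\log L_j$ is nearly a submartingale, so it cannot fall back many times before reaching $1/\Lambda_4$. Third, an exactly solvable system carries it from there to a constant.

\subsection{Initial growth}

\begin{lemma}\label{lem:climb}
There is an absolute $c_0>0$ with the following property. For each $\delta>0$ there is $C_1$, independent of $C_0$, such that for every window $[a\tau,(a+C_1)\tau]\subseteq[0,C_0\tau]$, with probability at least $1-\delta-o(1)$, either $JK<(a+C_1)\tau$, or $L_j\ge n^{c_0}/\tau$ for some $jK$ in the window.
\end{lemma}

\begin{proof}
We argue on the event that $JK\ge(a+C_1)\tau$ and that Proposition~\ref{prop} holds. Take $\delta_1\le10^{-3}$ small in terms of $\delta$. Let $t_0$ be the first multiple of $K$ after $a\tau$, and $t_1$ the first after $t_0+\delta_1\tau$.

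Add to the filtration an independent i.i.d.\ standard normal sequence $Z$. For $s\in[0,1]$, let $z^s$ be the path with defect zero driven by
\[
Z^s(t)=Z(t)+s\sqrt n\,\tau^{-2}\mathbf 1\{t_0<t\le t_1\}.
\]

\emph{Step 1: an interval forms.}
By \eqref{eq:exit}, whp $|z^0|\le r$ throughout. Outside probability $C\sqrt{\delta_1}+o(1)$, we have $V(t_0,t_1)\le\sqrt{\delta_1}\tau$ and $\sum_{t_0\le t<t_1}\beta_t\le\tau\lambda$. Lemma~\ref{lem:mob} then gives $|z^1|\le2\delta_1/\tau$ up to time $t_1$, and $z^1(t_1)\ge\delta_1/(2\tau)$. The maps are increasing on this range, so $z^0\le z^s\le z^1$ up to time $t_1$.

\emph{Step 2: the interval grows.}
For $jK\ge t_1$, let $\ell_j^*=\max_s|z^s(jK)|$, and let $\Sigma_j$ be the sum of $K\ell_i^*$ over $t_1\le iK<jK$. Stop when $\ell_j^*\ge2n^{c_0}/\tau$, or $\ell_j^*\le\delta_2/\tau$, or $\Sigma_j\ge\lambda$. The constant $\delta_2>0$ is chosen below. Lemma~\ref{lem:block} applies until then. We write $e_j'$ for nonnegative errors whose sum is $o(1)$ whp.

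Let $z$ be a value $z^s(jK)$ of modulus $\ell_j^*$. These values form an interval that meets $[-r,r]$, so $z/2$ is also among them. For a large absolute constant $M_0$, put
\[
\phi(x)=\min\big\{M_0,\ \log\max(|1+x|,|2+x|/4)\big\}.
\]
This function is bounded and Lipschitz, and $\phi(0)=0$. Following both $z$ and $z/2$ through the block, we obtain
\[
\log(\ell_{j+1}^*/\ell_j^*)\ge\phi(\Gamma_jz)+\bar\eta_j-C\big(|\bar\eta_j\Gamma_jz|+\bar\eta_j^2\big)-e_j',\qquad\bar\eta_j=\frac1z\sum_{I_j}\eta(t).
\]
The $\bar\eta_j$ are martingale differences with total variance at most $CC_0/(\lambda\delta_2^2)=o(1)$. Whp they are all at most $n^{-0.1}$ in modulus. So the terms containing them have partial sums $o(1)$.

Let $a_j=A_{jK}\Ca_jz$. By Lemmas~\ref{lem:sums} and~\ref{lem:block},
\begin{equation}\label{eq:aj}
|\Gamma_jz-a_j|\le\lambda^{-1/4}a_j^2+C\lambda^{1/4}\bar\rho_j^2\Ca_j^2+Ce_j\le\lambda^{-1/4}a_j^2+e_j'.
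\end{equation}
We may therefore replace $\phi(\Gamma_jz)$ by $D_j=\phi(a_j)-C\min(1,\lambda^{-1/4}a_j^2)$.

Given $\F_{jK}$, the variable $a_j$ is centered Cauchy with scale $v\asymp K\ell_j^*=o(1)$. By Poisson's formula,
\begin{equation}\label{eq:log}
\E\log|1+a_j|=\tfrac12\log(1+v^2)\ge0.
\end{equation}
The maximum in $\phi$ adds at least $cv$ to this mean, from a neighborhood of $-1$. The cap subtracts at most $Ce^{-M_0}v$, and the last term of $D_j$ subtracts $o(v)$. So $D_j$ is bounded, with mean at least $cv$ and second moment at most $Cv$.

It follows that $\exp(-c'\sum(D_j-cK\ell_j^*))$ is a supermartingale for small $c,c'$. Outside probability $e^{-c'M}$, we have $\sum_{i<j}D_i\ge c\Sigma_j-M$ for all $j$. Choose $M$ large in terms of $\delta$, and put $\delta_2=\delta_1e^{-M}/20$. Then
\[
\ell_j^*\ge2\delta_2\tau^{-1}e^{c\Sigma_j}.
\]
Hence $\Sigma_j\le Cc_0\lambda$ up to the stop, and for small $c_0$ only the first stopping condition can occur. Moreover, $e^{-c\Sigma_j}$ decreases by at least $c\delta_2K/\tau$ in each block. So the stop comes within time $\tau/(c\delta_2)$, which determines $C_1$.

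\emph{Step 3: the growth is robust.}
Let $s$ lie on a grid of mesh $n^{-0.07}$, and let $\tilde z$ be any path driven by $Z^s$ with defect $n^{-0.4}$. We show by induction that $|\tilde z-z^s|\le n^{-0.38}$ up to the stop. At each step, the difference is multiplied by $1+\gamma_t(z^s+\tilde z)$, and the defect is added. So it suffices to bound every product of consecutive multipliers by $n^{0.02}$.

Whp $r\sum\beta_t\le\lambda^{2/3}$. With Step 1, this bounds the products before $t_1$ by $n^{4\delta_1+o(1)}$. After $t_1$, put $a_j^s=A_{jK}\Ca_jz^s(jK)$. By Lemma~\ref{lem:block}, \eqref{eq:aj} and $\bar\rho_j|\Ca_j|\le1$, the logarithm of the modulus of the product over block $j$ is at most
\[
2a_j^s\mathbf 1\{|a_j|\le\tfrac1{10}\}+C\log(1+a_j^2)+e_j'.
\]
The middle terms have conditional mean and variance $O(K\ell_j^*)$, so whp they sum to $O(c_0\lambda)$. The first terms are symmetric and bounded, with conditional variance $O(K\ell_j^*)$. By the exponential martingale inequality with parameter $100$, one of their partial sums exceeds $0.002\lambda$ in modulus, while $\Sigma_j\le Cc_0\lambda$, with probability at most $2n^{-0.2+Cc_0}$. For small $c_0$ this allows a union bound over the grid. Incomplete blocks contribute $n^{o(1)}$. So all products are at most $n^{0.008+Cc_0+o(1)}\le n^{0.02}$.

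Each $z^{s'}$ is a path with defect $n^{-0.4}$ for the nearest grid point. Apply this to the $s'$ that attains the maximum at the stop. We conclude that for some grid point $s$, \emph{every} path driven by $Z^s$ with defect $n^{-0.4}$ has modulus at least $n^{c_0}/\tau$ at the stop.

\emph{Step 4: a vertex realizes the growth.}
Call the sequence $(\gamma_t,1/A_{t+1})$, up to the end of the window, the \emph{environment}. Say that a sequence bounded by $\sqrt n$ \emph{wins with tolerance $d$} if every path in $[-1,1]$ driven by it with defect $d$ reaches modulus $n^{c_0}/\tau$ at a multiple of $K$ in the window.

By Steps 1--3, outside a set of environments of probability $\delta$, some $Z^s$ on the grid wins with tolerance $n^{-0.4}$ with conditional probability at least $\frac12$. So one fixed $s$ does so with conditional probability at least $cn^{-0.07}$. The shift $Z^s-Z$ has squared norm at most $2\delta_1\tau\cdot n/\tau^4=2\delta_1\lambda$. By the Cameron--Martin formula and the Cauchy--Schwarz inequality, $Z$ itself wins with conditional probability at least $n^{-0.15}$.

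The vertices are not independent of the environment, so we take a union bound over environments. Round all entries to multiples of $n^{-2}$. This changes defects by at most $1/n$, and leaves at most $\exp(n^{1/3+o(1)})$ possible environments. Fix one in which a normal sequence wins with tolerance $n^{-0.4}/2$ with probability at least $n^{-0.15}$. The probability that none of the independent sequences $Z_i$, $i\le\sqrt n$, wins in it is at most $\exp(-cn^{0.35})$.

Hence, outside probability $\delta+o(1)$, some $Z_i$ wins in the true environment with tolerance $n^{-0.41}$. Proposition~\ref{prop} completes the proof.
\end{proof}

\subsection{Few returns}

\begin{lemma}\label{lem:sub}
Whp the third condition in \eqref{eq:J} does not hold at $J$. The probability that $(L_j)_{j\le J}$ passes $M$ times from at most $\Lambda_2/\tau$ to at least $n^{c_0}/\tau$ is at most $C/M+o(1)$.
\end{lemma}

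\begin{proof}
In each high block $j<J$, follow a vertex whose value $z=z_i(jK)$ has modulus $L_j$. Put $a_j=A_{jK}\Ca_jz$, and let $\bar\eta_j$ be the normal part of $\sum_{I_j}\eta(t)$, divided by $z$. Summed over high blocks, $\sum KL_j\le2\lambda^3$, and hence $\sum K\bar\rho_j\le\lambda^4/\Lambda_2$. So whp
\[
\sum|a_j|\le\lambda^5,\qquad\min|1+a_j|\ge\lambda^{-4},\qquad\sum L_j\bar\rho_j\Ca_j^2\le\lambda^C/\Lambda_2.
\]
The martingale differences $\bar\eta_j$ have total variance $o(\Lambda_2^{-2})$, and whp they are at most $n^{-0.1}$ in modulus. By Lemma~\ref{lem:block} and Proposition~\ref{prop},
\[
L_{j+1}/L_j\ge|1+a_j+\bar\eta_j|-e_j',\qquad\sum e_j'\le\Lambda_2^{-1/2}.
\]
Also $\log|1+a_j+\bar\eta_j|=\log|1+a_j|+\bar\eta_j+O(\lambda^8(|a_j\bar\eta_j|+\bar\eta_j^2))$.

Let $Y_j=\log^+(\tau L_j/\Lambda_2)$. Put $D_j=\log|1+a_j|$ in high blocks and $D_j=0$ otherwise. We have shown that whp $0\le Y_j\le\lambda$ and $Y_{j+1}-Y_j\ge D_j-\epsilon_j$, with adapted $\epsilon_j$ whose partial sums lie in $[-1,1]$. Let $\tilde Y_j=Y_j+\sum_{i<j}\epsilon_i$, frozen at $J$. If these statements fail for the first time in block $j$, give $\tilde Y$ the increment $D_j$ instead, and then freeze it.

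By \eqref{eq:log}, $\tilde Y$ is a $\Q$-submartingale. Since $\E\sum D_j^4\le C\lambda^3$, we have $\E\max\tilde Y_j^2\le C\lambda^2$. Each passage in the statement is an upcrossing of $[c_0\lambda/3,2c_0\lambda/3]$. Doob's upcrossing inequality therefore proves the second claim.

For the first claim, let $f(y)=(y+2)_+^2$. For $y\ge-1$ we have $f(y+D)\ge f(y)+f'(y)D+D_+^2$. In a high block, $(D_j)_+^2$ has conditional mean at least $cKL_j$. So the sum of $KL_j$ over high blocks before freezing has mean $O(\lambda^2)$, and whp it is at most $\lambda^3$.
\end{proof}

\subsection{An exactly solvable system}
Without noise and feedback, a single vertex can be analyzed exactly. For real $\alpha\notin2\pi\mathbb Z$, define
\begin{gather*}
U_0(\theta)=\cos(\theta+\alpha),\qquad U_{j+1}=\tfrac12(U_j+\cos2^j\theta)^2-1,\\
W_j=\frac{U_j-\cos2^j\theta}{\sin2^j\theta}.
\end{gather*}
Then $W_{j+1}=W_j+\frac14\tan(2^j\theta)W_j^2$.

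\begin{lemma}\label{lem:exact}
Evaluate the $W_j$ at $\Theta\sim P_{\zeta_0}$, where $\im\zeta_0=1/n$. Whp, uniformly in $\alpha$ and $\zeta_0$, the following hold.
\begin{enumerate}[(a)]
\item $\sum_{k\le j<\Lambda_5}\log\big(1+\min(1,|W_j|)/|\cos2^j\Theta|\big)\le(\log\Lambda_5)^4$.
\item If $|W_k|\ge1/(3\Lambda_4)$, then $|W_j|\ge1$ for some $j<\Lambda_5$.
\end{enumerate}
\end{lemma}

\begin{proof}
The function $U_j$ is a real trigonometric polynomial of degree at most $2^j$, with $|U_j|\le1$ on $\mathbb R$. So $W_j$ is bounded at $\pm i\infty$. Its only poles are at the points $l\pi/2^j$, with residues $((-1)^lU_j-1)/2^j\le0$. By partial fractions, $W_j$ is inner and is monotone between these points. Hence $v_j=-1/W_j$ is inner too, and \eqref{eq:boole} applies to both functions. Moreover,
\[
v_{j+1}=v_j+\frac1{4\cot2^j\theta+W_j}.
\]

Suppose $2^l\im\zeta\ge10$ and $j\ge l$. The maximum principle gives $|U_j(\zeta)|\le e^{2^j\im\zeta}$. So the last denominator, which equals $(U_j+3\cos2^j\zeta)/\sin2^j\zeta$, lies within $2.1$ of $-3i$. The increments of $v_j(\zeta)$ are thus bounded, with imaginary part at least $c$. This gives $|W_j(\zeta)|\le C/(j-l)$, and substituting back,
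\begin{equation}\label{eq:v}
\im v_j(\zeta)\ge c(j-l),\qquad v_j(\zeta)=v_l(\zeta)+\tfrac i4(j-l)+O(\log(j-l+2)).
\end{equation}

(a) For $j\ge k$, the density of $\Theta$ is constant up to a factor $1+o(1)$ on each interval $[l\pi/2^j,(l+1)\pi/2^j]$. Let $f=\min(1,|W_j|)$. On the outer thirds of this interval, $|\cos2^j\theta|\ge\frac12$. By monotonicity, the maximum of $f$ on the middle third is at most its minimum on one of the outer thirds. So the $j$th term has mean at most $C\E[f\log(e/f)]$. By \eqref{eq:boole} and \eqref{eq:v}, this is at most $C\log^2(j-k+2)/(j-k+1)$. Now sum over $j$ and apply Markov's inequality.

(b) If $|v_k(\zeta_0)|>\Lambda_4^2$, the hypothesis has probability $O(1/\Lambda_4)$. Assume otherwise, and let $E_j=\{|v_j|\le1\}$. By \eqref{eq:boole} and \eqref{eq:v},
\[
P_{\zeta_0}(E_j)=(1+o(1))\frac8{\pi j}\qquad(j\ge\Lambda_4^3).
\]
The set $E_j$ has at most two components in each of the above intervals. So its $2^{-j}j^{-2}$-neighborhood $E_j^+$ has measure $(1+o(1))P_{\zeta_0}(E_j)$. Put $y=2^{-j}j^{-3}$. On $E_j$, the density of $P_{\zeta_0}$ is at most $1+o(1)$ times the density of $\int_{E_j^+}P_{x+iy}\,P_{\zeta_0}(dx)$. Therefore
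\[
P_{\zeta_0}(E_j\cap E_l)\le(1+o(1))P_{\zeta_0}(E_j)\,\sup_x\min\Big\{1,\frac2{\pi\im v_l(x+iy)}\Big\}.
\]
Apply \eqref{eq:v} starting from the index $j+O(\log j)$. The last factor sums to $O(\log j)$ over $j\le l\le j^2$, and it is at most $(1+o(1))P_{\zeta_0}(E_l)$ for $l>j^2$.

Let $N=\sum\mathbf 1_{E_j}/\log j$, summed over $\Lambda_4^3\le j<\Lambda_5$. Then $\E N\to\infty$ and $\E N^2\le C\E N+(1+o(1))(\E N)^2$. Hence $N>0$ whp.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:2}]
\emph{Reaching $1/\Lambda_4$.}
Let $M$ be a large integer. Take $C_1$ from Lemma~\ref{lem:climb} with $\delta=M^{-2}$, put $C_0=2MC_1$, and divide $[0,C_0\tau]$ into $2M$ equal windows. Suppose $JK\ge C_0\tau$. Outside probability $2/M+o(1)$, every window contains a block with $L_j\ge n^{c_0}/\tau$. High blocks occupy time $o(\tau)$, so every window also contains a block that is not high. This gives $M$ passages as in Lemma~\ref{lem:sub}. By both parts of that lemma,
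\[
\P(L_J>1/\Lambda_4)\ge1-C/M-o(1).
\]

\emph{Reaching $\ve$.}
On this event we show that $T_1\le JK+\Lambda_5$ whp. Put $t_*=JK$, and take a vertex $i$ attaining $L_J$. By Lemma~\ref{lem:block},
\[
1/(2\Lambda_4)\le|w_i(t_*)|\le3\Lambda_2^4\ell_{J-1}.
\]
At most $\Lambda_4^2$ indices $j\le J$ have $\ell_{j-1}\ge\Lambda_4^{-2}$, and each is known one block in advance. By a union bound, whp $|\sin2\psi_t|\ge\Lambda_5^{-2}$ for $t_*\le t\le t_*+\Lambda_5$.

Let $\Theta=2^{-\Lambda_5}\psi_{t_*+\Lambda_5}$. Whp $|2^j\Theta-\psi_{t_*+j}|\le\lambda/n$ for all $j\le\Lambda_5$. Under $\Q$, given $\F_{t_*}$, the variable $\Theta$ is normal with mean $\psi_{t_*}$ and standard deviation $\asymp1/n$. Its density is thus at most $C$ times that of $P_{\psi_{t_*}+i/n}$, so the conclusions of Lemma~\ref{lem:exact} hold for it.

Choose $\alpha$ with $\cos(\theta_{t_*}+\alpha)=u_i(t_*)$, and put $d_j=|w_i(t_*+j)-W_j(\Theta)|$. Then $d_0\le\Lambda^{-1/2}$. Before time $T_0$, Lemmas~\ref{lem:step} and~\ref{lem:shadow} and the bound $\rho_t\le1/\Lambda$ give
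\[
d_{j+1}\le\Big(1+\frac{|W_j|+d_j}{|\cos2^j\Theta|}\Big)d_j+\Lambda^{-1/2}.
\]
By \eqref{eq:corr}, $|W_0|B_J^0=o(1)$. So the first $k$ steps change $W$ by a factor $1+o(1)$, and their multipliers have product $1+o(1)$. By Lemma~\ref{lem:exact}(b), $|W_j|$ reaches $1$ at some $j<\Lambda_5$. By part (a), until then $d_j\le\Lambda_{21}\Lambda^{-1/2}$, as long as $t_*+j\le T_0$. Hence $T_1=T_0\le t_*+\Lambda_5$.

\emph{Removing the normalization.}
Let $s=|\sin\theta_{T_1}|$. Lemma~\ref{lem:step} at time $T_1-1$ gives $s\ge cr$ and $\sigma(T_1)\le Cs/\Lambda$. By \eqref{eq:mean} and Hoeffding's inequality, whp at all times
\begin{equation}\label{eq:crude}
\begin{split}
u_i(t+1)&=\tfrac12\big((u_i+m)^2+\sigma^2\big)-1+O(\lambda/\sqrt n),\\
m(t+1)&\ge2m^2-1-\lambda/n.
\end{split}
\end{equation}
Let $D_j=\max u_i-\min u_i$ at time $T_1+j$, so that $D_0\ge\ve s$. From \eqref{eq:crude} we get $1-|m(T_1+j)|\le2\cdot4^js^2$, and then
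\[
D_{j+1}\ge2D_j(1-2\cdot4^js^2-D_j)-C\lambda/\sqrt n.
\]
Let $j_*=O(\lambda)$ be the least $j\ge0$ with $2^js\ge\frac1{20}$. Suppose $D_j<\ve/40$ for all $j<j_*$. Then $D_j$ grows by a factor at least $\frac32$ per step, so the relative losses in the last inequality sum to less than $\frac12$. Hence $D_{j_*}\ge2^{j_*}D_0/2\ge\ve/40$.

In either case, $\Delta(t)\ge\ve n/100$ for some $t\le T_1+j_*\le2C_0\tau$. Since $M$ was arbitrary, the theorem holds with $\ve_0=\ve/100$.
\end{proof}

\section{Application: Homomorphism Densities}\label{sec:app}
\noindent
The proofs control the variance of the degrees up to the lifetime. For the logistic rule, this extends the quasi-randomness in \cite[Example~2]{SMB} to polynomially many steps, with the realized density $d(t)$ in place of $g^t(p)$.

\begin{proof}[Proof of Corollary~\ref{cor}]
Work on the event used in the proof of Theorem~\ref{thm:2}. Before $T_1$ all states are tame, so $\sigma=o(1)$. The map $u\mapsto\frac12(u+m)^2$ is $2$-Lipschitz on $[-1,1]$, and $2^{j_*}\le1/s$. So for $j\le j_*$, \eqref{eq:crude} gives
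\[
\sigma(T_1+j)\le s^{-1}\big(Cs/\Lambda+C\lambda/\sqrt n\big)=o(1).
\]
Hence, for $1\le t\le T$, the conditional edge probabilities of $X(t)$ differ from a constant by $o(1)$ on average. By Hoeffding's inequality and a union bound over the $4^n$ pairs of vertex sets, whp every $X(t)$ is within $O(n^{-1/2})$ of its conditional mean in cut norm. So $X(t)$ is within $o(1)$ of the constant $d(t)$.

By the counting lemma \cite{Lovasz}, the homomorphism densities of $F$ in two graphons differ by at most $|E(F)|$ times their distance in cut norm. Letting $M\to\infty$ completes the proof.
\end{proof}

\section{Discussion and Concluding Remarks}
\noindent
The discussion in \cite{SMB} attributes the failure of long-time approximation to the linear instability of the diagonal. For the logistic rule, the linearization is neutral, and the lifetime is set by nonlinear terms. Whenever the density passes very close to $\frac12$, the range of degrees is folded. For a single vertex, these folds are fair on the logarithmic scale, up to the negligible term in \eqref{eq:log}. For an interval of vertices they are favorable, because a fold cannot send both $z$ and $z/2$ to zero.

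We have determined the order of $T$, but not whether $T/\tau$ converges in law. The constant $\ve_0$ is small, and we have not optimized it. Initial densities that are not admissible, such as $p=\frac12$, are not covered. Finally, Corollary~\ref{cor} leaves open how long quasi-randomness survives after regularity has been lost.

\end{document}
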